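# Level-Value Estimation at the Optimal Rate for Bounded Subanalytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Integral methods for global optimization need the mean deviation function $m(c)=\int(c-f)_+$ and the variance function $v(c)=\int(c-f)_+^2$ with small relative error as the level $c$ decreases to the essential infimum $c^*$. Let $f:[0,1]^n\to[0,1]$ be subanalytic, possibly discontinuous, and known only through high-precision evaluations. We give one deterministic algorithm, which samples uniform grids and bisects some of their edges. For each such $f$ there is $\kappa>0$ such that, for all large $N$, the first $N$ evaluations give $c^*$ with error at most $\exp(-\kappa N^{1/n})$. They also give $m(c^*+t)$ and $v(c^*+t)$ with the same *relative* error, simultaneously for all rational $t\in(0,1]$. In particular, every such $f$ is integrated at this rate. The exponent $1/n$ cannot be improved, even for analytic functions and randomized algorithms. For fixed $f$, the computation takes time polynomial in $N$. The results are asymptotic, and their constants depend on $f$.

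**Keywords:** Global Optimization; Level-Value Estimation; Variance Function; Subanalytic Function; Numerical Integration; Analytic Continuation.

## 1 Introduction

Our subject is the global optimization problem
$$c^*=\operatorname*{ess\,inf}_{x\in Q}f(x),\qquad Q=[0,1]^n, \tag{1.1}$$
together with the integrals by which it is solved in integral global optimization. For continuous $f$, the number $c^*$ is the ordinary minimum.

We write:

- $\nu$ for Lebesgue measure, and $s_+=\max(s,0)$;
- $H_c=\{x\in Q:f(x)\le c\}$ for the level sets;
- $m(c)=\int_Q(c-f)_+\,d\nu$ for the mean deviation function;
- $v(c)=\int_Q(c-f)_+^2\,d\nu$ for the variance function;
- $C$ for positive constants that may depend on $f$ and change from line to line.

There are two standing assumptions.

1) The function $f:Q\to[0,1]$ is subanalytic. This always means globally subanalytic, that is, definable in the real field with restricted analytic functions.

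2) An *evaluation* takes a rational $x\in Q$ and an integer $l$, and returns a number with $O(l)$ bits within $2^{-l}$ of $f(x)$. Nothing else about $f$ is given.

Subanalytic functions include those built from analytic functions on compact boxes by arithmetic, composition, roots, maxima, case distinctions and partial minimization. Jumps, cusps and degenerate or nonisolated minima are allowed. A subanalytic constraint set is handled by putting $f=1$ outside it, which is a discontinuous penalty.

The integral level-set method of Chew and Zheng [2] replaces $c_k$ by the mean of $f$ over $H_{c_k}$. Phu and Hoffmann [3] characterized the essential supremum by an integral of the same type as $m$. Peng, Wu and Zheng [1] applied Newton's method to $v(c)=0$:
$$c_{k+1}=c_k-\frac{v(c_k)}{2m(c_k)}. \tag{1.2}$$
The obstacle in all these methods is that the integrals extend over unknown, shrinking sets. The convergence argument of [1] needs them with small relative error. The sample size used in its Theorem 5.7 grows at least like $(c_k-c^*)^{-2n}$.

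Work on singular integrands is of two kinds. When the geometry is given, exponentially or superalgebraically convergent quadratures are available [9, 10]. When it is unknown, the univariate theory is well developed. Plaskota and Wasilkowski [5] showed that adaption restores the rate of finitely smooth functions, and edge detection is used in practice [6]. The multivariate results on level sets, graphs and interfaces in [4, 7, 8] concern classes of finite smoothness and give algebraic rates. We know of no published method that attains the rate of analytic integrands for $n\ge2$ when the singular set is an unknown subanalytic set.

We show that such singularities do not change the exponent in the rate, and that one finite sample serves all levels. Under assumptions 1) and 2), our algorithm returns $\hat c$, $\hat m$ and $\hat v$ with
$$|\hat c-c^*|\le\varepsilon_N,\qquad \left|\frac{m(c^*+t)}{\hat m(t)}-1\right|\le\varepsilon_N,\qquad \left|\frac{v(c^*+t)}{\hat v(t)}-1\right|\le\varepsilon_N \tag{1.3}$$
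for all large $N$ and all rational $t\in(0,1]$. Here $\varepsilon_N=\exp(-\kappa N^{1/n})$ and $\kappa=\kappa(f)>0$. Thus (1.3) covers level sets far too small to contain a sample point. A bound on the absolute error of a surrogate for $f$ would not give this.

The proof integrates one variable at a time, at generic values of the other variables. Only singularities of codimension one are then met. Jumps are located by bisection. Every other singularity is the zero set of a holomorphic function, which we obtain by continuing the integrand around it in the complex plane. Singularities of higher codimension never have to be found.

The closest method is that of Lairez, Mezzarobba and Safey El Din [11], who compute volumes of semialgebraic sets by slicing and analytic continuation. They are given the defining polynomials, and derive from them critical values and Picard–Fuchs equations. We keep their slicing, but have only samples, and our integrands need not satisfy such equations. The stability and complexity of analytic continuation are known [12, 13]. Separating the terms of an expansion by monodromy is classical. Our final selection step is Gold's identification by enumeration [14].

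Section 2 describes the level-value functions and their sections. Section 3 introduces the samples, and Section 4 shows how to integrate across singularities. Section 5 gives the algorithm and proves its convergence. Section 6 contains the lower bound and applications, and Section 7 concludes.

## 2 The level-value functions and their sections

Fix an integer $r\ge1$ and a polynomial $w$ with rational coefficients that is positive on $Q$. For $-1\le c\le3$ define
$$F(c,x)=w(x)\,(c-f(x))_+^r,\qquad V(c)=\int_QF(c,x)\,dx .$$
With $w=1$, the cases $r=1,2$ give $m$ and $v$. The function $V$ is convex and Lipschitz, vanishes for $c\le c^*$, and is positive for $c>c^*$. Its *sections* are
$$F_j(c,x_1,\dots,x_j)=\int_{[0,1]^{n-j}}F(c,x)\,dx_{j+1}\cdots dx_n, \tag{2.1}$$
so that $F_n=F$ and $F_0=V$.

A function is *constructible* if it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions. We use three published results.

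**(A)** Subanalytic sets form an o-minimal structure with analytic cell decomposition [15]. In particular, a subanalytic set of positive measure has interior points. Also, the restrictions of $f$ to lines have a uniformly bounded number of monotone pieces, so their total variations are at most some number $B_f$.

**(B)** (Puiseux theorem with parameters [16]; see also [17].) Let $g$ be subanalytic on $U\times(0,\rho)$, with $U\subset\mathbb R^d$ open. There is an integer $q\ge1$ such that the following holds near $(p^0,0)$, for every $p^0$ in a dense open subset of $U$. Either $g=0$, or $g(p,u^q)=u^kG(p,u)$ for $u>0$, where $k\in\mathbb Z$, $G$ is analytic and $G(p^0,0)\ne0$.

**(C)** The integral of a bounded subanalytic function over a box, with respect to some of its variables, is a constructible function of the others [18, 19]. Hence every $F_j$ is bounded and constructible.

Below, a box in $\mathbb R^0$ is a point.

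**Lemma 2.1** Let $P\subset\mathbb R^d$ be an open box, and let $\Phi(p,y)$ be bounded and constructible on $P\times[\alpha,\beta]$. Every nonempty open subset of $P$ contains an open box $U$ with these properties.

1) There are subanalytic, analytic functions $\alpha=\xi_0<\dots<\xi_s=\beta$ on $U$, called *walls*, such that $\Phi$ is analytic off their graphs.

2) There are integers $q,h$ and a number $\rho>0$ such that, on each side of each wall $\xi$ (the inner side only for $\xi_0$ and $\xi_s$),
$$\Phi(p,\xi(p)\pm t)=\sum_{a=0}^{q-1}\sum_{b=0}^{h}t^{a/q}(\log t)^b\,G^{\pm}_{ab}(p,t),\qquad p\in U,\ 0<t<\rho. \tag{2.2}$$
Here $\xi$ is holomorphic on a polydisc $\tilde U\supset U$, and $G^\pm_{ab}$ is holomorphic on $\tilde U\times\{|t|<\rho\}$.

3) $G^\pm_{0b}(p,0)=0$ for $b\ge1$.

**Proof:** Apply analytic cell decomposition to the finitely many subanalytic functions $g$ from which $\Phi$ is built. Over a small box in an open base cell this gives 1).

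Apply (B) to all the functions $g(p,\xi(p)\pm t)$, take a common $q$, and shrink $U$ and $\rho$. For positive $g$ we have $\log g=(k/q)\log t+\log G$, and $\log G$ is analytic. Multiply out and group the powers of $u=t^{1/q}$ modulo $q$. This gives (2.2), except that the coefficients might have poles of finite order at $t=0$.

The functions $t^\lambda(\log t)^b$ have pairwise different orders as $t\downarrow0$. Since $\Phi$ is bounded, the coefficient of each unbounded one vanishes for all $p\in U$, and hence on $\tilde U$. This excludes poles and proves 3). ∎

**Corollary 2.2** For small $t>0$,
$$V(c^*+t)=\sum_{b\in\mathcal B}t^{\lambda_b}(\log t)^bE_b(t^{1/q}), \tag{2.3}$$
where $\mathcal B\subset\{0,\dots,h\}$ is nonempty, each $q\lambda_b$ is a positive integer, $E_b$ is analytic and $E_b(0)\ne0$. For such $t$,
$$\sum_{b\in\mathcal B}t^{\lambda_b}|\log t|^b\le C\,V(c^*+t). \tag{2.4}$$
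There is also $\Lambda\ge1$ such that
$$V(c^*+t)\ge t^\Lambda/\Lambda,\qquad V(c^*+2t)\le\Lambda V(c^*+t)\qquad(0<t\le1). \tag{2.5}$$

**Proof:** Use Lemma 2.1 with $d=0$. Since $V$ is not analytic at $c^*$, this point is a wall. Grouping (2.2) by $b$ gives (2.3). One term dominates the others, so $V(c^*+t)\sim At^\lambda|\log t|^b$ with $A>0$. This proves (2.4), and (2.5) for small $t$. Continuity and positivity give (2.5) on the rest of $(0,1]$. ∎

## 3 Sampling tables and accessible functions

The samples are arranged in tables $T_M$, where $M=1,2,4,\dots$. All evaluations for $T_M$ have precision $2^{-M}$.

**Algorithm 3.1: Construction of $T_M$**

**Step 1.** Evaluate $f$ on the grid $\{0,1/M,\dots,1\}^n$.

**Step 2.** On each axis-parallel grid line, order the $M$ edges by decreasing *increment*, meaning the absolute difference of the two recorded end values. Break ties by position.

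**Step 3.** For the $i$-th edge of each line, let $z$ be the mean of its recorded end values, and bisect it $\lfloor M/i^2\rfloor$ times. If the recorded midpoint value is on the same side of $z$ as the value at the original left end, keep the right half. Otherwise keep the left half.

Each line uses at most $2M$ evaluations in Step 3. Hence the tables $T_1,\dots,T_M$ together cost at most
$$(4n+2)(2M)^n \tag{3.1}$$
evaluations. Once built, a table is never changed.

**Definition 3.1** A function $G$ of real or complex variables is *accessible near a point* if there are a neighbourhood of the point, a constant $C$ and a program (Turing machine) with the following property. Given an integer $L\ge1$ and a rational point $z$ of the neighbourhood, the program reads only tables $T_M$ with $M\le CL$ and returns $G(z)$ within $2^{-L}$. Its running time is polynomial in $L$ and the bit length of $z$. A number is regarded as a function of no variables.

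The program may depend on $G$, and may contain finitely many rational constants adapted to it. This dependence is removed in Section 5.

**Lemma 3.2** Let $G$ be holomorphic near the closed polydisc of radius $R$ about $a\in\mathbb C^d$, with $|G|\le B$ there. In each coordinate take $k\ge2$ equally spaced nodes spanning a segment of length $\ell$ within distance $R/4$ of $a_i$. Let $I$ denote tensor product interpolation. On the polydisc of radius $R/4$,
$$|G(z)-IG(z)|\le2^{d+1}B(2/3)^k. \tag{3.2}$$
If each $z_i$ is within $\ell'$ of all its nodes, then nodal errors of size $\delta$ change $IG(z)$ by at most
$$(2e\ell'/\ell)^{d(k-1)}\,\delta. \tag{3.3}$$

**Proof:** In one variable the node polynomial has modulus at most $(R/2)^k$ at $z$, and at least $(3R/4)^k$ on the circle of radius $R$. Hermite's remainder formula bounds the error by $\frac43B(2/3)^k$. So the univariate operator $I_i$ has norm at most $2$ from the large disc to the small one. The identity $1-I_1\cdots I_d=\sum_iI_1\cdots I_{i-1}(1-I_i)$ gives (3.2).

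With spacing $\Delta=\ell/(k-1)$, the moduli of the univariate Lagrange polynomials sum to at most
$$\sum_{i=0}^{k-1}\frac{(\ell'/\Delta)^{k-1}}{i!\,(k-1-i)!}=\frac{(2\ell'/\Delta)^{k-1}}{(k-1)!}\le(2e\ell'/\ell)^{k-1}.$$
This gives (3.3). ∎

**Lemma 3.3** 1) Every analytic continuation of an accessible analytic germ along a path is accessible. At a real starting point, accessibility at real arguments suffices. On a fixed polydisc about the end point, the program can return a polynomial of degree $O(L)$ with error at most $2^{-L}$.

2) Accessible analytic germs are closed under arithmetic with nonvanishing denominators, composition, differentiation, $\exp$, and branches of $\log$.

3) Let $\gamma$ be a polygonal path with rational vertices. If $G(p,y)$ is analytic and accessible near each point of $\{p^0\}\times\gamma$, then $\int_\gamma G\,dy$ is analytic and accessible near $p^0$.

4) If $G(p,t)$ is analytic and accessible near $(p^0,0)$, then $\int_0^{t_0}t^{a/q}(\log t)^bG(p,t)\,dt$ is analytic and accessible near $p^0$, for integers $a,b\ge0$, $q\ge1$ and every small rational $t_0>0$.

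**Proof:** Let $G$ be accessible near $a$ and holomorphic near the closed polydisc of radius $R$ about $a$. In each coordinate fix a short horizontal segment with rational ends, so that their product lies where $G$ is accessible. Take real segments if $a$ is real.

In Lemma 3.2 the ratio $\ell'/\ell$ is then bounded. Thus $k=O(L)$ nodes per coordinate, with values correct to $O(L)$ bits, give error $2^{-L}$ on the polydisc of radius $R/4$. This needs only tables of index $O(L)$, and polynomial time. Along a path, $R$ can be chosen uniformly by compactness. A fixed finite number of such steps proves 1).

The pointwise operations in 2) are locally Lipschitz and computable in polynomial time. For derivatives, differentiate the approximating polynomial and use Cauchy's estimate. For 3), divide $\gamma$ into finitely many short pieces and integrate the approximating polynomials. For 4), do the same: the weight is integrable, and its moments are elementary expressions in $t_0^{1/q}$ and $\log t_0$. In both cases analyticity follows by differentiating under the integral sign. ∎

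**Lemma 3.4** 1) The function $f$ is accessible near every interior point of $Q$ at which it is analytic.

2) Single out a coordinate $y=x_j$ and write $\hat x$ for the others. Let $\xi$ be analytic on an open box $W\subset(0,1)^{n-1}$, with values in $(0,1)$. Suppose that, for every $\hat x\in W$, the one-sided limits of $f(\hat x,\cdot)$ at $\xi(\hat x)$ differ. Then $\xi$ is accessible near each point of $W$.

**Proof:** We begin with a general observation. Let $G$ be analytic near a real point $a\in\mathbb R^d$. Suppose that for large $M$ the table $T_M$ gives $G$ at all grid points near $a$ with error at most $2^{1-\sigma M}$, where $\sigma>0$.

To evaluate $G(z)$, interpolate at $k=\lfloor\eta M\rfloor$ consecutive nodes around each coordinate of $z$. Choose $\eta>0$ so small that Lemma 3.2 applies for $z$ near $a$ and $(2e)^{d\eta}\le2^{\sigma/2}$. Here $\ell'\le\ell$, so the error is at most $C(2/3)^k+2^{1-\sigma M/2}$. Hence $G$ is accessible near $a$. Taking $G=f$ proves 1).

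For 2), apply Lemma 2.1 to $f$. On a smaller box $\xi$ coincides with a wall, and by (2.2) $f$ extends continuously to it from each side. Fix a point $\hat x^0$ there. Let $A^-$ and $A^+$ be the two limits, and put $J=|A^+-A^-|>0$.

Choose a box $W'\ni\hat x^0$ and a rational interval $Y$ containing the closure of $\xi(W')$ in its interior. Make them so small that, for large $M$, recorded values in $W'\times Y$ are within $J/50$ of $A^-$ to the left of the wall and within $J/50$ of $A^+$ to the right. Values on the wall itself may be arbitrary.

Consider a grid line with $\hat x\in W'$. A closed edge in $Y$ that misses $\xi(\hat x)$ has increment at most $J/25$. The nearest nodes strictly to the left and right of the wall are joined by at most two edges, and one of these has increment at least $J/3$. So the edge in $Y$ of largest increment contains $\xi(\hat x)$.

For this edge, the threshold $z$ of Step 3 is at least $J/6$ from both end values. Every point of the edge strictly left of the wall is therefore classified with the left end, and every point strictly right with the right end. Thus the closed interval kept by bisection always contains $\xi(\hat x)$.

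The increments on a line sum to at most $B_f+1$, so the rank of this edge is at most $i_0=3(B_f+1)/J$. Hence $T_M$ gives $\xi(\hat x)$ with error at most $2^{1-M/i_0^2}$. The observation above and Lemma 3.3 finish the proof. ∎

## 4 Locating the walls and integrating across them

In the setting of Lemma 2.1, call an inner wall *removable* if $\Phi$ agrees on both sides of it with one function analytic across it. Call it a *jump wall* if the two one-sided limits differ for all $p$ in some nonempty open subset of $U$.

**Lemma 4.1** Suppose that $\Phi$ is accessible near every point off the walls over $U$.

1) An inner wall that is neither removable nor a jump wall is accessible near each point of $U$.

2) If a wall is accessible, then so are all its coefficients $G^\pm_{ab}$.

**Proof:** We work on the right of the wall $\xi$, put $t=y-\xi(p)$, and omit the superscript. The left side is symmetric.

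Fix $p^0\in U$ and consider germs at $(p^0,\xi(p^0)+\rho/2)$. Let $S$ denote continuation once around the circle $p=p^0$, $|t|=\rho/2$. By (2.2), all germs $S^k\Phi$ exist. By Lemma 3.3 they are accessible *as functions of $(p,y)$*. This uses only a fixed chain of polydiscs, and no precise knowledge of $\xi$.

Put $\omega=e^{2\pi i/q}$. The operator $S$ fixes each $G_{ab}$, multiplies $t^{a/q}$ by $\omega^a$, and adds $2\pi i$ to $\log t$. Hence $(S-\omega^a)^{h+1}$ annihilates
$$\Phi_a=t^{a/q}\sum_b(\log t)^bG_{ab}.$$
The polynomials $(X-\omega^a)^{h+1}$ are pairwise coprime. So there are polynomials $P_a$ over $\mathbb Q(\omega)$ with $\Phi_a=P_a(S)\Phi$, and each $\Phi_a$ is accessible. If $b$ is the largest index with $G_{ab}\not\equiv0$, taking $b$ differences gives
$$(\omega^{-a}S-1)^b\,\Phi_a=b!\,(2\pi i)^b\,t^{a/q}G_{ab}. \tag{4.1}$$
Thus $t^{a/q}G_{ab}$ is accessible.

For 1), we first find an accessible holomorphic function $H\not\equiv0$ that vanishes on the wall. There are two cases.

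*Case 1: on some side, a coefficient other than $G_{00}$ is not identically zero.* Choose $(a,b)\ne(0,0)$ as in (4.1), and set
$$H(p,y)=\big(t^{a/q}G_{ab}\big)^q=t^a\,G_{ab}(p,t)^q.$$
This is holomorphic on the connected set $\{p\in\tilde U,\ |y-\xi(p)|<\rho\}$, and accessible there by continuation. It vanishes at $t=0$. For $a\ge1$ this is clear, and for $a=0$ it follows from Lemma 2.1, 3).

*Case 2: only $G^+_{00}$ and $G^-_{00}$ occur.* Then the two sides of $\Phi$ extend to accessible holomorphic functions $\Phi^+$ and $\Phi^-$ across the wall. Put $H=\Phi^+-\Phi^-$. It vanishes on the wall because the wall is not a jump wall. It is not identically zero because the wall is not removable.

In either case write $H=(y-\xi(p))^kH_1$, where $k\ge1$ and $H_1(p,\xi(p))\not\equiv0$. Choose a real $p^1\in U$ with $H_1(p^1,\xi(p^1))\ne0$, and a small square $\gamma$ with rational vertices around $\xi(p^1)$. For $p$ near $p^1$, the residue theorem gives
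$$\xi(p)=\frac1{2\pi ik}\oint_\gamma y\,\frac{\partial_yH(p,y)}{H(p,y)}\,dy. \tag{4.2}$$
By Lemma 3.3, $\xi$ is accessible near $p^1$, and hence throughout $U$.

For 2), the germs $t$, $t^{1/q}$ and $\log t$ are now accessible. So (4.1) gives the top coefficient $G_{ab}$ of $\Phi_a$. Subtract its term from $\Phi_a$ and repeat. Finally substitute $y=\xi(p)+t$ and continue each coefficient to $t=0$. ∎

**Theorem 4.2** Each section $F_j$, $0\le j\le n$, is accessible near every interior point at which it is analytic.

**Proof:** By continuation, it suffices to find a dense set of points near which $F_j$ is analytic and accessible. We use downward induction on $j$.

For $j=n$, take the points where $f$ is analytic and $c\ne f(x)$. Near them $F$ equals $0$ or $w(c-f)^r$, and Lemma 3.4 applies.

Assume the assertion for some $j\ge1$. Write $p=(c,x_1,\dots,x_{j-1})$, $y=x_j$ and $x''=(x_{j+1},\dots,x_n)$. Inside any prescribed open set of parameters, choose a box $U$ for $\Phi=F_j$ by Lemma 2.1.

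We claim that every nonremovable wall $\xi$ is accessible. The end walls are the constants $0$ and $1$. By Lemma 4.1, only jump walls remain. For such a wall put
$$J(p,x'')=F(p,\xi(p)+,x'')-F(p,\xi(p)-,x''),$$
where the one-sided limits exist by (A). By bounded convergence, the jump of $F_j$ is $\int J(p,x'')\,dx''$, with no integration when $j=n$. So the subanalytic set $\{J\ne0\}$ has positive measure and contains an open box.

On this box, $\xi(p)$ is a jump point of $y\mapsto f(x_1,\dots,x_{j-1},y,x'')$. This function has finitely many jumps and does not involve $c$. By continuity, $\xi$ is independent of $c$ on the box. Lemma 3.4, 2) now shows that $\xi$ is accessible near some point, hence throughout $U$. This proves the claim.

Delete the removable walls, changing $F_j$ on them if necessary; this does not affect its integrals in $y$. Fix $p^0\in U$ and a small rational $t_0>0$. For $p$ near $p^0$, split
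$$F_{j-1}(p)=\int_0^1F_j(p,y)\,dy$$
at distance $t_0$ from each remaining wall.

The pieces adjacent to walls are analytic and accessible by (2.2), Lemma 4.1, 2) and Lemma 3.3, 4). For consecutive walls $\xi<\xi'$, put $\Delta=\xi'-\xi-2t_0$. The piece between them is
$$\Delta(p)\int_0^1F_j\big(p,\ \xi(p)+t_0+s\Delta(p)\big)\,ds,$$
which is analytic and accessible by Lemma 3.3, 2) and 3). So $F_{j-1}$ is analytic and accessible near $p^0$, and such points are dense. ∎

**Theorem 4.3** There are a constant $C$ and a program with the following property. On input $L\ge1$ and a rational $t\in(0,1]$, it reads only tables of index at most $CL$, and returns rationals $a$ and $\varphi>0$ with
$$|a-c^*|\le2^{-L},\qquad |V(c^*+t)-\varphi|\le2^{-L}\varphi. \tag{4.3}$$
It runs in time polynomial in $L$ and the bit length of $t$. The constant $C$ does not depend on $t$.

**Proof:** By Theorem 4.2, Lemma 4.1 applies to $V=F_0$ with $d=0$. Since $V$ is continuous, it has no jump walls. So all nonremovable walls and their coefficients are accessible. One of these walls is $c^*$, which gives $a$.

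In (2.3) we have $E_b(u)=u^{-q\lambda_b}\sum_{k=0}^{q-1}u^kG^+_{kb}(u^q)$. This is accessible at small $u\ne0$, and by continuation near $0$. Fix a small rational $t_0>0$. For $t\le t_0$, compute each $E_b(t^{1/q})$ with absolute error $\delta$. Compute each factor $t^{\lambda_b}(\log t)^b$ with relative error $\delta$, which needs no table. By (2.4), the resulting sum has relative error at most $C\delta$, uniformly in $t$.

For $t\ge t_0$ we have $V(c^*+t)\ge V(c^*+t_0)>0$, so absolute error $C\delta$ suffices. Compute $c^*+t$ and the nonremovable walls within $\delta$. Outside fixed neighbourhoods of these walls, finitely many programs from Theorem 4.2 evaluate $V$. Near a wall use (2.2), after rounding the computed distance to the wall up to at least $\delta$. Since $V$ is Lipschitz, these changes of argument cost $O(\delta)$. The logarithms are then $O(\log(1/\delta))$, so $O(\log(1/\delta))$ bits of the coefficients suffice.

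In both cases take $\delta$ to be a sufficiently small constant times $2^{-L}$. ∎

## 5 The algorithm and its convergence

The program of Theorem 4.3 contains finitely many rational boxes, paths and exponents that depend on $f$. We select a suitable program by comparison with crude estimates. Let $\tilde f$ denote the grid values in $T_M$, and put
$$R_M(c)=M^{-n}\sum_{x\in\{0,1/M,\dots,1-1/M\}^n}w(x)\,(c-\tilde f(x))_+^r .$$
Let $\gamma_M$ be the least multiple of $1/M$ in $[0,2]$ with $R_M(\gamma_M)\ge M^{-1/2}$, or $2$ if there is none.

**Lemma 5.1** There is $\theta>0$ such that, for large $M$ and all $t\in(0,1]$,
$$|\gamma_M-c^*|+|R_M(\gamma_M+t)-V(c^*+t)|\le CM^{-\theta}.$$

**Proof:** By (A), the variation of $F(c,\cdot)$ on axis-parallel lines is bounded uniformly in $c\in[-1,3]$. Replacing one integral at a time by a Riemann sum gives $|R_M-V|\le C/M$ on $[-1,3]$.

Hence $\gamma_M>c^*$ for large $M$. By (2.5), $V(c^*+s)\ge2M^{-1/2}$ for $s=(2\Lambda M^{-1/2})^{1/\Lambda}$, so $\gamma_M\le c^*+s+1/M$. The Lipschitz continuity of $V$ gives the rest. ∎

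Fix a computable list $\Pi_1,\Pi_2,\dots$ in which every program occurs infinitely often. On input $(L,t)$, allow $\Pi_i$ to read tables of index at most $iL$ and to run for $(L+\langle t\rangle+1)^i$ steps, where $\langle t\rangle$ is the bit length. A run *fails* if it breaks these limits or does not return rationals $a$ and $\varphi>0$.

**Algorithm 5.1: Level-value estimation by continuation**

**Step 1.** Build $T_1$ and $T_2$, and set $M=4$.

**Step 2.** Build $T_M$, compute $\gamma_M$, and set $\ell=\lfloor\log_2\log_2M\rfloor$.

**Step 3.** Find the least $i\le\ell$ that passes the following test. For all $L\le\ell$ and all $t\in(0,1]$ with denominator at most $\ell$, the run of $\Pi_i$ does not fail, and its output satisfies
$$|a-\gamma_M|\le2^{-L}+1/\ell,\qquad|\varphi-R_M(\gamma_M+t)|\le2^{-L}\varphi+1/\ell .$$

**Step 4.** Set $L=\lfloor M/i\rfloor$. The current estimate $\hat c$ is the first output of $\Pi_i$ on $(L,1)$, and $\hat V(t)$ is its second output on $(L,t)$. If there is no such $i$, or a run fails, use the default values $\hat c=0$ and $\hat V(t)=1$.

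**Step 5.** Double $M$ and return to Step 2.

Only the construction of the tables evaluates $f$. The same samples therefore serve all choices of $r$ and $w$.

**Theorem 5.2** Let $f:Q\to[0,1]$ be subanalytic. There is $\kappa>0$, depending on $f$, $r$ and $w$, such that the following holds for all sufficiently large $N$, with $\varepsilon_N=\exp(-\kappa N^{1/n})$. After $N$ evaluations, the current estimates of Algorithm 5.1 satisfy
$$|\hat c-c^*|\le\varepsilon_N,\qquad |V(c^*+t)-\hat V(t)|\le\varepsilon_N\hat V(t)\quad\text{for all rational }t\in(0,1]. \tag{5.1}$$
The evaluations use $O(N^{1/n})$ bits of precision. For fixed $f$, $r$ and $w$, computing $\hat c$ and $\hat V(t)$ takes time polynomial in $N+\langle t\rangle$.

**Proof:** Call $i$ *correct* if $\Pi_i$ never fails and satisfies (4.3) on every input. By Theorem 4.3 a correct index exists. Let $i^*$ be the least one.

Since $M^{-\theta}=o(1/\ell)$, Lemma 5.1 shows that $i^*$ passes Step 3 for all large $M$. Each $i<i^*$ has a fixed input on which it fails or violates (4.3) by a positive amount. Its output on that input does not change as $M$ grows. By Lemma 5.1, it is rejected for all large $M$.

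So Step 3 eventually always selects $i^*$, and (5.1) holds with $2^{-\lfloor M/i^*\rfloor}$ in place of $\varepsilon_N$. By (3.1), the last stage completed within $N$ evaluations has
$$M\ge\tfrac14\big(N/(4n+2)\big)^{1/n}.$$
This gives the rate. The program of Theorem 4.3 works for every admissible rounding of the evaluations, so $\kappa$ can be chosen independently of the rounding.

The runs in Step 3 take $\ell^{O(\ell)}=O(M)$ steps in total. Forming the tables and Riemann sums takes polynomial time, and so does running $\Pi_{i^*}$. ∎

For $w=1$ and $r=1,2$ this proves (1.3). Since $\int_Qf\,d\nu=c^*+1-m(c^*+1)$, we also obtain, for large $N$,
$$\Big|\int_Qf\,d\nu-\big(\hat c+1-\hat m(1)\big)\Big|\le3\varepsilon_N. \tag{5.2}$$

**Remark 5.1.** For continuous $f$ there are no jump walls, and the bisections can be omitted. The theorem then holds with nonadaptive uniform grids. This agrees with the impossibility theorem of [21], since our procedure may lose a fixed fraction of the digits in the data.

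**Remark 5.2.** Estimate (5.1) concerns the gap $t=c-c^*$. At a prescribed rational level $c$ one uses $\hat V(c-\hat c)$. Convexity and (2.5) give $tV'(c^*+t)\le\Lambda V(c^*+t)$ for the right derivative. So the relative error is $O(\varepsilon_N/(c-c^*))$ when $2\varepsilon_N\le c-c^*\le1-\varepsilon_N$.

One sample now supports infinitely many inexact Newton steps of the kind required in [1].

**Corollary 5.3** Let $N$ be large, so that (1.3) holds and $\varepsilon_N\le1/10$. Set $t_0=1$ and $t_{k+1}=t_k-\hat v(t_k)/(2\hat m(t_k))$. Then $c_k=c^*+t_k$ satisfies
$$c_{k+1}=c_k-(1+\eta_k)\frac{v(c_k)}{2m(c_k)},\qquad|\eta_k|\le3\varepsilon_N,$$
for every $k$, and decreases geometrically to $c^*$. Each computed level $\hat c+t_k$ is within $\varepsilon_N$ of $c_k$.

**Proof:** The bound on $\eta_k$ follows from (1.3). At $c=c^*+t$ we have $(c-f)_+\le t$ almost everywhere, so $v\le tm$. Since $v'=2m$, Remark 5.2 gives $2tm\le\Lambda v$. Thus the exact step lies in $[t/\Lambda,\,t/2]$, and $0<t_{k+1}\le(1-1/(2\Lambda))t_k$. ∎

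## 6 Optimality and applications

The next bound uses the classical fooling-function and Gaussian-average arguments of information-based complexity [20]. By (5.2), it shows that the exponent in (1.3) is optimal.

**Theorem 6.1** Consider any measurable algorithm, possibly adaptive and randomized, that for each $N$ estimates $\int_Qf\,d\nu$ by a number $I_N$ from at most $N$ exact values. There is an analytic $f:Q\to[0,1]$ such that, almost surely,
$$\Big|I_N-\int_Qf\,d\nu\Big|\ge\exp(-C_nN^{1/n})\quad\text{for all large }N,$$
where $C_n$ depends only on $n$.

**Proof:** Let $f=\frac12+\sum_\alpha\zeta_\alpha2^{-|\alpha|}x^\alpha$, with independent standard normal $\zeta_\alpha$. Almost surely $f$ is analytic near $Q$, and with positive probability $0\le f\le1$.

Condition on the internal randomness and the $N$ observations. Each node is determined by the earlier data, so the conditional law is the Gaussian law obtained by treating the nodes as fixed. If a nonzero polynomial $g=\sum g_\alpha x^\alpha$ vanishes at the nodes, the direction $(2^{|\alpha|}g_\alpha)$ of $\zeta$ is unobserved. Hence the conditional variance of $\int f$ is at least
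$$\Big(\int_Qg\,d\nu\Big)^2\Big/\sum_\alpha4^{|\alpha|}g_\alpha^2 .$$

Let $k=\lfloor N^{1/n}\rfloor$. Since $(k+1)^n>N$, some polynomial $P$ of degree at most $k$ in each variable vanishes at the nodes and has $\int_QP^2=1$. Expansion in shifted Legendre polynomials bounds the sum of the moduli of its coefficients by $e^{O(k)}$. Taking $g=P^2$, the conditional standard deviation is at least $\sigma_N=\exp(-C_n'N^{1/n})$.

It follows that $\Pr\{|I_N-\int f|\le N^{-2}\sigma_N\}\le N^{-2}$. The Borel–Cantelli lemma and Fubini's theorem give the required $f$. ∎

The estimate $\hat m$ also gives the measures of small level sets and the Gibbs integral at every temperature.

**Corollary 6.2** Suppose that (1.3) holds with $\varepsilon=\varepsilon_N\le1/10$.

1) Put $\mu(t)=\nu(H_{c^*+t})$. Choose a rational $\eta\in[\sqrt\varepsilon,2\sqrt\varepsilon]$ and let $\hat\mu(t)=\big(\hat m(t)-\hat m((1-\eta)t)\big)/(\eta t)$. For all rational $t\in(0,1]$,
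$$\mu((1-\eta)t)-4\eta\,\mu(t)\le\hat\mu(t)\le(1+4\eta)\,\mu(t).$$

2) The function $\hat m$ determines $Z(\beta)=\int_Qe^{-\beta(f-c^*)}d\nu$ with relative error $\varepsilon$, simultaneously for all $\beta>0$.

**Proof:** Since $m(c^*+t)=\int_0^t\mu$, the exact difference quotient lies between $\mu((1-\eta)t)$ and $\mu(t)$. Replacing $m$ by $\hat m$ changes it by at most $4\varepsilon\,m(c^*+t)/(\eta t)\le4\eta\mu(t)$. This proves 1).

For $t\le1$ let $\bar m(t)$ be the supremum of $\hat m(s)$ over rational $s\in(0,t]$. For $t>1$ put $\bar m(t)=\bar m(1)+t-1$. By monotonicity and continuity, $|m(c^*+t)-\bar m(t)|\le\varepsilon\bar m(t)$ for all $t>0$. Now 2) follows from $Z(\beta)=\beta^2\int_0^\infty e^{-\beta t}m(c^*+t)\,dt$. ∎

The last application has no oracle in it. For rational semialgebraic sets, a stronger and effective result is proved in [11].

**Corollary 6.3** Let $g_1,\dots,g_s$ be continuous, subanalytic and polynomial-time computable on $Q$. For example, they may be built from rational polynomials, $\exp$ and $\sin$ by sums, products and composition. Then the volume of $D=\{x\in Q:g_1\le0,\dots,g_s\le0\}$ is a real number computable to $L$ bits in time polynomial in $L$.

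**Proof:** We may assume $\nu(D)>0$. Put $f=\min\{1,\max(0,g_1,\dots,g_s)\}$. Its tables can be computed in polynomial time, and $c^*=0$. We have $m(t)/t\to\nu(D)$ as $t\downarrow0$. By (2.3), the difference is $O(t^\theta)$ for some $\theta>0$. Apply Theorem 4.3 with precision $L+2$ and $t=2^{-KL}$, where $K$ is a large fixed integer. ∎

## 7 Further discussions and conclusions

For a fixed subanalytic $f:Q\to[0,1]$, the functions $m$ and $v$ of the gap $c-c^*$ can be found with relative error $\varepsilon$ from $O(\log^n(1/\varepsilon))$ evaluations, and the same sample gives $c^*$ within $\varepsilon$. This order is already necessary for analytic functions. The level sets themselves never have to be determined.

The asymptotic form of Theorem 5.2 is unavoidable. A deterministic algorithm that has seen only the value $1$ cannot exclude a small cube on which $f=0$. Hence there is neither a uniform starting value of $N$ nor a finite certificate of accuracy.

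We give no estimate of $\kappa$, and the enumeration in Algorithm 5.1 is not proposed as practical software. Our results also say nothing about the particular Monte Carlo implementations in [1, 2].

Two questions remain. The first is whether the finitely many exponents and contours in Section 4 can be found by an efficient numerical rule. The second is whether every bounded subanalytic $f$ can itself be recovered in $L^1$ at the rate $\exp(-\kappa N^{1/n})$. Our argument does not give this, because it avoids the singularities of higher codimension instead of locating them.
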